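# The minimum partial set multi-cover problem with random covering requirements

Claude

*Autonomous unpublished manuscript*

**Abstract** An instance of the minimum partial set multi-cover problem (MinPSMC) consists of $m$ weighted sets over $n$ elements, a covering requirement $r_e$ for each element $e$, and an integer $k$. One seeks a lightest sub-collection that meets the requirements of at least $k$ elements. The problem models one-step seed selection with known thresholds, and under ETH it is hard to approximate within an almost polynomial factor. We ask whether this hardness remains when the sets and weights are arbitrary, but the requirements are drawn at random and then shown to the algorithm. Suppose the $r_e$ are independent and uniform on $\{1,\dots,f_e\}$, where $f_e$ is the number of sets containing $e$. We give a randomized polynomial-time algorithm that always returns a feasible solution. For every budget $W$ fixed before the draw, with probability $1-\varepsilon$ its solution has weight $O(W\log(1/\varepsilon))$ for every $k$ whose realized optimum is at most $W$. For polynomially related weights, this gives performance ratio $O(\log\log m)$ for all $k$ at once, with probability $0.99$. For the budgeted maximization version we obtain a constant ratio in expectation whenever the requirements are independent and have known non-increasing probability mass functions.

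**Keywords** Partial set multi-cover · Linear threshold model · Random requirements · Primal-dual · Approximation algorithm

## 1 Introduction

This paper concerns the following problem.

**Definition 1.1** (*MinPSMC*) We are given a set $E$ of $n$ elements, a collection $\mathcal S$ of $m$ subsets of $E$ (repetitions allowed) with positive rational weights $w_S$, requirements $r_e$, and an integer $k$. A sub-collection $\mathcal F$ *fully covers* $e$ if at least $r_e$ of its sets contain $e$. The task is to fully cover at least $k$ elements at minimum weight, which we denote by $opt_k$.

Ran et al. (2020) motivate MinPSMC by contrasting two models of influence. In the linear threshold model of Kempe et al. (2003), thresholds are uniformly random and hidden, and the expected influence can be approximated well. When thresholds are predetermined, even one step of influence leads to MinPSMC, which is very hard. The two models differ in two ways: in the second, the thresholds are *known*, and they are also *adversarial*. Which of these causes the hardness?

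We therefore draw each $r_e$ uniformly from $\{1,\dots,f_e\}$, where $f_e\ge1$ is the number of sets containing $e$, and reveal it. When the sets are the neighborhoods of a graph, this is one step of the linear threshold model with equal edge weights and known thresholds. The algorithm must compete with the optimum of the realized instance.

This optimum can be much better than any solution chosen in advance. For example, take $2kf$ elements, each with $f$ private sets of weight one. For large $k$ we have $opt_k=k$ with high probability, whereas a fixed collection of $k$ sets fully covers only $k/f$ elements in expectation. Moreover, once the requirements are drawn, the objective is not submodular.

### 1.1 Related works

Ran et al. (2020) gave a primal-dual algorithm for bounded requirements. Using the result of Manurangsi (2017) on the densest subgraph problem, they also ruled out ratio $O(n^{1/(2(\log\log n)^c)})$ under ETH, for some constant $c$. Shi et al. (2019) gave a bicriteria algorithm for $k=\Omega(n)$. For arbitrary requirements, Ran et al. (2021) obtained ratio $O(\sqrt n\log n)$.

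The guarantees for random thresholds, such as those of Kempe et al. (2003) and Mossel and Roch (2010), compare with the best seed set chosen *before* the draw. Karampourniotis et al. (2019) study heuristics for known thresholds. We know of no earlier guarantee against the realized optimum that improves on the worst-case bounds. Our model is in the spirit of smoothed analysis (Spielman and Teng 2004).

Several of our tools adapt known ideas. Lemma 3.3 replaces one coordinate at a time, as in the proof of the contraction principle (Ledoux and Talagrand 1991). Lemma 3.4 uses the fingerprint method of Kleitman and Winston (1982). Suprema of the kind considered in Sect. 3 were studied by Park and Pham (2024), whose theorem we do not use. Lemma 4.1 uses the budgeted greedy rule of Khuller et al. (1999), and Algorithm 3 is a dual ascent in the style of Jain and Vazirani (2001).

### 1.2 Our contribution

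All results hold for arbitrary set systems, with no bound on frequencies or requirements.

(i) For independent uniform requirements, we give a randomized polynomial-time algorithm that always fully covers at least $k$ elements. For each fixed $W$ and $t\ge1$, with probability at least $1-\exp(-t)$, its weight is $O(tW)$ for every $k$ with $opt_k\le W$ (Theorem 5.4). Thus the decision version has a constant gap, with no loss in coverage. Against the realized value $opt_k$ itself, with probability $0.99$ the ratio is $O(\log\log m)$ for polynomially related weights and $O(\log m)$ for arbitrary weights (Corollary 5.5).

(ii) Suppose the requirements are independent and have known non-increasing probability mass functions. Within a given budget, we fully cover in expectation a constant fraction of the expected realized optimum (Theorem 4.3).

(iii) Both results rest on a comparison theorem (Theorem 3.1). It shows that a dual solution for the smallest requirements bounds the optimum for all requirements, up to a constant factor.

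The assumptions on the distributions cannot simply be dropped. Result (i) does not extend to all non-increasing distributions unless $NP\subseteq BPP$, since $r_e\equiv1$ gives set cover (Dinur and Steurer 2014). Without monotonicity, the problem in (ii) contains the densest subgraph problem, by taking $f_e=r_e=2$.

Section 2 fixes notation and Sect. 3 proves the comparison theorem. Sections 4 and 5 prove (ii) and (i), respectively, and Sect. 6 concludes.

## 2 Preliminaries

Let $d_{\mathcal F}(e)$ be the number of sets of $\mathcal F$ containing $e$, and let $\mathcal C(\mathcal F)$ be the set of fully covered elements. Put
$$N(W)=\max\{|\mathcal C(\mathcal F)|: w(\mathcal F)\le W\}.$$
For a vector $x$, write $x(A)=\sum_{e\in A}x_e$. Drawing from an explicit rational distribution counts as one step.

**Definition 2.1** (*Flat and full instances*) A random instance is *flat* if the requirements are independent, and each $e$ has parameters $p_e>0$ and $L_e\le f_e$ such that $\Pr[r_e=s]=p_e$ for $1\le s\le L_e$, with $r_e=\infty$ otherwise. It is *full* if in addition $L_e=f_e$ for all $e$. Elements with $L_e=0$ are ignored.

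If we delete some sets, and regard requirements above the new frequencies as $\infty$, then flat instances stay flat and full instances stay full.

**Lemma 2.2** (Boucheron et al. 2000) *Let $\xi_e$ be independent, and let $Z=\max_j\sum_e h_{j,e}(\xi_e)$ for finitely many functions $h_{j,e}$ with values in $[0,1]$. Then $\ln\mathbb E\exp(sZ)\le(\exp(s)-1)\,\mathbb EZ$ for all real $s$.*

Such a $Z$ is self-bounding, which is the hypothesis of the cited theorem. An example is $N(W)$. Taking $s=1$, $s=-1$ and $s\to-\infty$ gives
$$\Pr[Z\ge2\mu+t]\le\exp(-t)\quad\text{if }\mathbb EZ\le\mu,\tag{1}$$
$$\Pr[Z\le\mu/2-t]\le\exp(-t)\quad\text{if }\mathbb EZ\ge\mu,\tag{2}$$
and $\Pr[Z=0]\le\exp(-\mathbb EZ)$.

**Definition 2.3** (*Noise*) A *$\rho$-noisy copy* $\tilde\xi$ of a vector $\xi$ with independent coordinates keeps each coordinate with probability $\rho$ and redraws it otherwise, independently over the coordinates. Put $T_\rho\varphi(\xi)=\mathbb E[\varphi(\tilde\xi)\mid\xi]$.

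The orthogonal decomposition of a product space (O'Donnell 2014, Chap. 8) gives
$$\operatorname{Var}(T_\rho\varphi)\le\rho^2\operatorname{Var}(\varphi).\tag{3}$$

## 3 Upper bound for the realized optimum

In the next theorem, $x_e$ is the coverage that a solution gives to $e$, and $\ell_e$ is the requirement of $e$. The set $A'$ plays the role of a dual solution.

**Theorem 3.1** *Let $\ell_e\in\{1,2,\dots,\infty\}$, $e\in E$, be independent, with $\Pr[\ell_e=s]\le q_e:=\Pr[\ell_e=1]$ for all finite $s$, and $q_e>0$. Let $A=\{e:\ell_e=1\}$. Let $A'$ be any random subset of $A$ such that*
$$\sigma_e:=\Pr[e\notin A'\mid e\in A]\le1/4\quad\text{for all }e.$$
*For a finite nonempty set $X$ of nonnegative vectors, put*
$$H=\mathbb E\max_{x\in X}x(A')+\sum_eq_e\sigma_e .$$
*Then $\mathbb E\max_{x\in X}|\{e:\ell_e\le x_e\}|\le c_0H$ for an absolute constant $c_0$.*

Treating each dyadic range of $x_e$ separately would lose a logarithmic factor. We instead split only once, at $x_e=1/\sigma_e$, where $1/0=\infty$. For a vector $v$, define
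$$\Phi(v)=\mathbb E\max_{x\in X}\sum_{e\in A}\min\{x_e,v_e\}.$$

**Lemma 3.2** *(a) If $v_e=1/\sigma_e$ for all $e$, then $\Phi(v)\le10H$. (b) If $v_e=u\ge1$ for all $e$, then $\Phi(v)\le8\sqrt u\,H$.*

*Proof* Let $\varphi_e=\Pr[e\notin A'\mid A\setminus\{e\},\ e\in A]$. This is a $[0,1]$-valued function of the membership indicators of the other elements, and its mean is $\sigma_e$. Take a $\rho$-noisy copy $\tilde A$ of $A$, and draw $\tilde A'$ from the law of $A'$ given $A=\tilde A$. For $e\in A$,
$$\Pr[e\in\tilde A'\mid A]\ge\rho(1-T_\rho\varphi_e).$$
By Jensen's inequality, $\mathbb E\max_x\sum_{e\in A}\rho(1-T_\rho\varphi_e)x_e\le H$. Separate the elements with $T_\rho\varphi_e>3/4$, an event that is independent of $e\in A$. This gives
$$\Phi(v)\le4H/\rho+\sum_eq_ev_e\Pr[T_\rho\varphi_e>3/4].\tag{4}$$
By (3) and Chebyshev's inequality, the last probability is at most $4\rho^2\sigma_e$. Taking $\rho=u^{-1/2}$ proves (b).

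For (a), take $\rho=1/2$ and a uniformly random $Q\subseteq E$. Put $\alpha=\mathbb E[\varphi_e\mid A\cap Q]$ and $\alpha'=\mathbb E[\varphi_e\mid A\setminus Q]$. Then
$$T_{1/2}\varphi_e=\mathbb E_Q(\alpha+\alpha')/2\le\tfrac12+\tfrac12\mathbb E_Q[\alpha\alpha'].$$
For fixed $Q$, the variables $\alpha$ and $\alpha'$ are independent with mean $\sigma_e$. Markov's inequality gives $\Pr[T_{1/2}\varphi_e>3/4]\le2\sigma_e^2$, and (a) follows from (4). □

**Lemma 3.3** *Every finite nonempty set $X'$ of nonnegative vectors satisfies*
$$\mathbb E\max_{x\in X'}|\{e:\ell_e\le x_e\}|\le\mathbb E\max_{x\in X'}x(A).$$

*Proof* We replace the terms $\mathbf 1[\ell_e\le x_e]$ by $\mathbf 1[\ell_e=1]\,x_e$ one at a time, and show that the expected maximum does not decrease. Fix $e$ and condition on the other variables. Let $R(x)$ be the sum of the other terms, and let $R^*=\max_xR(x)$. For finite $s\ge1$, put
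$$\delta_s=\max_x\big(R(x)+\mathbf 1[x_e\ge s]\big)-R^*\in[0,1].$$
Before the replacement, the expected maximum is at most $R^*+q_e\sum_s\delta_s$.

If every $\delta_s$ is zero, we are done. Otherwise let $s^*$ be the last index with $\delta_{s^*}>0$. Then some $x$ has $x_e\ge s^*$ and $R(x)=R^*+\delta_{s^*}-1$. Hence
$$\max_x(R(x)+x_e)-R^*\ge s^*-1+\delta_{s^*}\ge\sum_s\delta_s .$$
After the replacement, this gain is obtained with probability $q_e$. □

For the large coordinates we need a union bound. Let $Y_0$ consist of the vectors $y$ that are dominated by some $x\in X$, and in which each $y_e$ is either zero or a power of two that is at least $1/(2\sigma_e)$.

**Lemma 3.4** *To each $y\in Y_0$ one can assign a set $I$ of pairs $(e,y_e)$ with $y_e>0$, and a vector $v^I$ depending only on $I$, such that:*

*(a) $y_e\le v^I_e$ for every $e$ not appearing in $I$;*

*(b) $\sum_eq_ev_e^I\le4H$;*

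*(c) for each $u$, at most $24H/\sqrt u$ pairs of $I$ have second entry $u$.*

*Proof* For a nonempty $Y\subseteq Y_0$, define
$$v_e=\max_{z\in Y}z_e,\qquad Y_e=\{z\in Y:z_e=v_e\},\qquad\Psi(Y)=\mathbb E\max_{z\in Y}z(A),$$
$$\Delta_e=\max_{z\in Y}z(A\setminus\{e\})-\max_{z\in Y_e}z(A\setminus\{e\}).$$
Call $e$ *weak* if $v_e>0$ and $\mathbb E\Delta_e\ge v_e/2$, and *firm* otherwise.

**Claim** $\sum_{e\text{ firm}}q_ev_e\le4H$.

Let $z^*$ maximize $z(A)$ over $Y$. If $e\in A$, comparison with the best member of $Y_e$ gives $z^*_e\ge v_e-\Delta_e$. Since $\Delta_e$ is independent of the event $e\in A$, every firm $e$ satisfies
$$\mathbb E\big[z_e^*\mathbf 1[e\in A']\big]\ge q_e(v_e/2-\sigma_ev_e)\ge q_ev_e/4.$$
Summing over $e$ proves the claim.

Now start with $Y=Y_0$ and $I=\emptyset$. While a weak element exists, take one with the largest value $v_e=u$, breaking ties by a fixed order.

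- If $y_e=u$, add $(e,u)$ to $I$, replace $Y$ by $Y_e$, and set coordinate $e$ of all its vectors to zero.
- Otherwise, replace $Y$ by $Y\setminus Y_e$.

The vector $y$, with the coordinates in $I$ set to zero, always belongs to $Y$. Every step lowers some $v_e$, so the process ends. A step is of the first kind exactly when its pair $(e,u)$ belongs to the final $I$, so $I$ determines the whole run. Let $v^I$ be the final vector $v$. Then (a) holds, and the claim gives (b).

The potential $\Psi$ never increases. At a step with value $u$, all weak elements have $v_e\le u$. So the claim and Lemma 3.2(b) give $\Psi\le4H+8\sqrt uH\le12\sqrt uH$. Adding $(e,u)$ to $I$ lowers $\Psi$ by at least $\mathbb E\Delta_e\ge u/2$. This proves (c). □

*Proof of Theorem 3.1* Apply Lemma 3.3 to the vectors $(\min\{x_e,1/\sigma_e\})_e$, and then Lemma 3.2(a). This shows that the elements with $\ell_e\le x_e\le1/\sigma_e$ contribute at most $10H$. It remains to bound the expectation of
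$$Z=\max_{x\in X}|\{e:\ell_e\le x_e,\ x_e>1/\sigma_e\}|.$$

Take a maximizing $x$. Round its counted coordinates down to powers of two, and set the others to zero. We obtain some $y\in Y_0$, with an assigned set $I$. Every $(e,u)\in I$ has $\ell_e\le2u$, and every other counted element has $\ell_e\le2v_e^I$. Summing over all sets $I$ that arise in Lemma 3.4,
$$2^Z\le\sum_I\ \prod_{(e,u)\in I}2\cdot\mathbf 1[\ell_e\le2u]\prod_{e\text{ not in }I}\big(1+\mathbf 1[\ell_e\le2v^I_e]\big).$$
Independence and Lemma 3.4(b) now give
$$\mathbb E\,2^Z\le\exp(8H)\sum_I\prod_{(e,u)\in I}4u^3\cdot\frac{q_e}{u^2}.$$

Here $u$ ranges over $2,4,8,\dots$. By Lemma 3.4(c), $\prod_{(e,u)\in I}4u^3\le\exp(c'H)$, where $c'=24\sum_uu^{-1/2}\ln(4u^3)$ is finite. Also,
$$\sum_I\prod_{(e,u)\in I}\frac{q_e}{u^2}\le\exp\Big(\sum_u\frac1{u^2}\sum_{e:\,\sigma_e\ge1/(2u)}q_e\Big)\le\exp\Big(\sum_u\frac{2H}u\Big)=\exp(2H).$$
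By Jensen's inequality, $\mathbb EZ\le(10+c')H/\ln2$. □

## 4 Primal-dual algorithm

Up to Theorem 4.3, the instance in this section is flat.

### 4.1 A concave relaxation

A *cutoff vector* $\tau$ has integer entries with $1\le\tau_e\le L_e$. Put $A_\tau=\{e:r_e\le\tau_e\}$. For $y\in[0,1]^{\mathcal S}$, define $w(y)=\sum_Sw_Sy_S$ and
$$g_\tau(y)=\sum_{e\in A_\tau}\min\Big\{1,\frac1{\tau_e}\sum_{S\ni e}y_S\Big\}.$$
We identify sub-collections with their indicator vectors.

Given $A_\tau$, the requirements of its elements are independent and uniform up to their cutoffs. So if $\mathcal G$ is chosen using only $A_\tau$, it fully covers $g_\tau(\mathcal G)$ of them in expectation.

**Lemma 4.1** *Suppose all weights are at most $B$. From $\tau$, $B$ and $A_\tau$, one can compute in polynomial time a sub-collection $\mathcal G$ with $w(\mathcal G)\le B$ and the following property. If some random $y$, which may depend on $r$, has $\mathbb Ew(y)\le B$ and $\mathbb Eg_\tau(y)\ge\Gamma$, then*
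$$\mathbb E|\mathcal C(\mathcal G)|\ge\frac{\Gamma-3}{16},\qquad\Pr\Big[|\mathcal C(\mathcal G)|\le\frac\Gamma{64}-2t\Big]\le2\exp(-t)\quad(t\ge1).$$

*Proof* Let $P(B)=\max\{g_\tau(y):w(y)\le B\}$ and $\mu=\mathbb EP(B)$. By concavity, $P(jB)\le jP(B)$ for $j\ge1$. Using $j=\lfloor w(y)/B\rfloor+1$, we get
$$g_\tau(y)\le(2\mu+1)\Big(1+\frac{w(y)}B\Big)+\sum_{j\ge1}\big(P(jB)-(2\mu+1)j\big)^+.$$
By (1), the $j$th term of the sum has expectation at most $\exp(-j)$. Hence $\Gamma\le4\mu+3$.

Add sets greedily, by marginal gain in $g_\tau$ per unit weight, until the weight reaches $B$ or no set is left. For every $\mathcal F$ and $y$, checking each element separately shows that
$$g_\tau(y)\le g_\tau(\mathcal F)+\sum_Sy_S\big(g_\tau(\mathcal F\cup\{S\})-g_\tau(\mathcal F)\big).$$
So while the value is below $P(B)/2$, the gain per unit weight is at least $P(B)/(2B)$. The final value is therefore at least $P(B)/2$.

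Let $\mathcal G$ be the last set or the collection of all earlier sets, whichever has the larger $g_\tau$. Then $w(\mathcal G)\le B$ and $g_\tau(\mathcal G)\ge P(B)/4$, which gives the bound on the expectation. For the tail bound, apply (2) to $P(B)$, and then apply it to the number of fully covered elements of $A_\tau$, conditionally on $A_\tau$. With probability at least $1-2\exp(-t)$, that number exceeds $\mu/16-9t/8\ge\Gamma/64-2t$. □

### 4.2 The algorithm

It remains to find good cutoffs. Fix a parameter $\lambda>0$. A *schedule* is a sequence $\tau^0\le\dots\le\tau^z$ of cutoff vectors.

> **Algorithm 1**
> **Input:** $\lambda$, a schedule, and requirements $r$.
> 1. Set $\mathcal F\leftarrow\emptyset$.
> 2. Run phases $j=0,\dots,z$. In phase $j$, an element $e$ is *active* as long as $r_e\le\tau_e^j$ and $d_{\mathcal F}(e)<\tau^j_e$. While some $S\notin\mathcal F$ satisfies $\sum_{e\in S\text{ active}}1/\tau^j_e\ge\lambda w_S$, add the first such set to $\mathcal F$.
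> 3. Output $\mathcal F=\mathcal F(r)$.

For a schedule ending in $\tau$, let $\sigma_e=\Pr[d_{\mathcal F(r)}(e)\ge\tau_e\mid r_e\le\tau_e]$.

> **Algorithm 2**
> **Input:** $\lambda$ and the distribution of a flat instance.
> 1. Start with the schedule consisting of the all-ones vector.
> 2. Estimate every $\sigma_e$ within $1/16$, by running Algorithm 1 on simulated requirements conditioned on $r_e\le\tau_e$.
> 3. If some $e$ with $\tau_e<L_e$ has an estimate of at least $3/16$, append the vector in which $\tau_e$ is replaced by $\min\{2\tau_e,L_e\}$, and return to step 2. Otherwise output the schedule.

There are at most $\sum_e\lceil\log_2L_e\rceil$ extensions. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\exp(-n)$. The schedule does not depend on the actual requirements.

### 4.3 Performance analysis

Fix a schedule obtained from accurate estimates, and let $\tau$ be its last vector. Write $\mathcal F=\mathcal F(r)$ and $V=\mathbb Eg_\tau(\mathcal F)$, and let $V_e$ be the contribution of $e$ to $V$.

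**Lemma 4.2** *For an absolute integer constant $c_1$ and every $W>0$,*
$$\lambda\,\mathbb Ew(\mathcal F)\le96V\qquad\text{and}\qquad\mathbb EN(W)\le c_1(V+\lambda W).$$

*Proof* Put $q_e=p_e\tau_e$. Clearly $V_e\ge q_e\sigma_e$.

**Claim 1** If $\tau_e>1$ or $\sigma_e>1/4$, then $q_e\le32V_e$.

The second case is immediate. In the first case, let $\tau_e^-\ge\tau_e/2$ be the cutoff of $e$ just before its last increase. At that moment, the event that $r_e\le\tau_e^-$ and $d_{\mathcal F}(e)\ge\tau_e^-$ had probability at least $p_e\tau^-_e/8\ge q_e/16$. Extending the schedule only adds sets to $\mathcal F$, and on this event $e$ contributes at least $1/2$ to $g_\tau(\mathcal F)$. This proves the claim.

**Claim 2** $\lambda\,\mathbb Ew(\mathcal F)\le96V$.

When $S$ is added in phase $j$, charge $1/\tau^j_e$ to each active $e\in S$. These charges total at least $\lambda w_S$. If $\tau_e=1$, the expected charge to $e$ is at most $V_e$.

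Suppose $\tau_e>1$. While its cutoff equals $s$, the element $e$ is charged at most $1$ in total, and only if $r_e\le s$. The distinct values of its cutoff sum to at most $3\tau_e$. So its expected charge is at most $3q_e\le96V_e$, which proves the claim.

For the second inequality, apply Theorem 3.1 to the elements with $\sigma_e\le1/4$. Take $\ell_e=\lceil r_e/\tau_e\rceil$, and let $A'$ consist of those that are active at the end. Let $X$ consist of the vectors $x_e=2d_{\mathcal F^*}(e)/\tau_e$ with $w(\mathcal F^*)\le W$. No set outside $\mathcal F$ passes the test of Algorithm 1 at the end, so
$$\sum_{e\in A'}\frac{d_{\mathcal F^*}(e)}{\tau_e}\le\lambda W+\sum_{e\in A'}\frac{d_{\mathcal F}(e)}{\tau_e}\le\lambda W+g_\tau(\mathcal F).$$
Thus $H\le2\lambda W+3V$.

Consider an element with $\sigma_e\le1/4$ that is fully covered by $\mathcal F^*$. If $\tau_e=1$ or $\ell_e\ge2$, then $\ell_e\le x_e$. An element with $\sigma_e>1/4$ has $\tau_e=L_e$, so it can be fully covered only if it lies in $A_\tau$. Hence every fully covered element not counted by Theorem 3.1 lies in $A_\tau$ and satisfies the hypothesis of Claim 1. Therefore $\mathbb EN(W)\le32V+c_0(2\lambda W+3V)$. □

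**Theorem 4.3** *Suppose the requirements are independent, with values in $\{1,\dots,f_e\}\cup\{\infty\}$ and given rational probabilities $\Pr[r_e=1]\ge\dots\ge\Pr[r_e=f_e]$. For any budget $W$, a randomized polynomial-time algorithm that sees $r$ outputs $\mathcal G$ with $w(\mathcal G)\le W$ and $\mathbb E|\mathcal C(\mathcal G)|\ge\mathbb EN(W)/c$, where $c$ is an absolute constant.*

*Proof* The law of $r_e$ is a mixture of uniform laws on intervals $\{1,\dots,L_e\}$ and the point mass at $\infty$. Draw the component from its conditional law given $r_e$. Given the components, the instance is flat, so it suffices to treat flat instances. Delete the sets heavier than $W$, and put $\nu=\mathbb EN(W)$. The algorithm outputs the best of the following candidates.

The first candidate fully covers one element, if this is possible within the budget. By Lemma 2.2, it succeeds with probability at least $1-\exp(-\nu)\ge\nu/(1+\nu)$. This suffices when $\nu<2400c_1$.

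For each $\lambda W\in\{1,2,4,\dots\}$ up to $n$, another candidate comes from Algorithm 2 followed by Lemma 4.1 with $B=W$. If $\nu\ge2400c_1$, one of these values satisfies $\nu/(4c_1)\le\lambda W\le\nu/(2c_1)$. For this value and accurate estimates, Lemma 4.2 gives $V\ge\lambda W$.

Scale the indicator of $\mathcal F$ by $\lambda W/(96V)$. The resulting $y$ has $\mathbb Ew(y)\le W$ and, by concavity, $\mathbb Eg_\tau(y)\ge\Gamma:=\lambda W/96\ge6$. By Lemma 4.1, the expected coverage is at least $\Gamma/32=\Omega(\nu)$. □

## 5 Improvement for uniform requirements

MinPSMC allows no loss in coverage. For full instances we show that a constant factor more weight buys a large factor more coverage, with two exceptions. These are sets that are already profitable in expectation, and elements that are cheap to cover on their own. Algorithm 3 removes both.

### 5.1 Trading weight for coverage

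**Lemma 5.1** *In the setting of Sect. 4.3, let the instance be full and let $D\ge2$ be an integer. Suppose $\sum_{e\in S}p_e\le\lambda w_S/(2D)$ for all $S$. Let $h_e$ be the largest number of sets containing $e$ whose total weight is at most $2D/\lambda$, and put $\tau_e^+=\min\{D\tau_e,f_e\}$. Then some random $y\in[0,1]^{\mathcal S}$ satisfies*
$$\lambda\,\mathbb Ew(y)\le96D^3V,\qquad\mathbb Eg_{\tau^+}(y)\ge\frac D2\Big(V-\sum_ep_eh_e\Big).$$

*Proof* For $e\in S$, fix the requirements of the other elements and draw $r_e$ uniformly from $\{1,\dots,\tau_e\}$. Let $\phi_{e,S}$ be the probability that $S$ is among the first $\tau_e$ sets containing $e$ that Algorithm 1 picks. Then
$$\sum_{S\ni e}\phi_{e,S}\le\tau_e,\qquad V_e=p_e\sum_{S\ni e}\mathbb E\phi_{e,S}.$$
Call $S$ *cheap* for $e$ if $\lambda w_S<2D/\tau_e$. Any $\tau_e$ or fewer cheap sets weigh at most $2D/\lambda$ in total, so the cheap sets contribute at most $p_eh_e$ to $V_e$.

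**Claim** If $S$ is not cheap for $e$, then $\mathbb E\phi_{e,S}\le1/D$.

Put $Q_j=\sum_{e'\in S\cap A_{\tau^j}}1/\tau^j_{e'}$. If $S$ is picked in phase $j$, then $Q_j\ge\lambda w_S$. Condition on $e\in A_\tau$ and reveal $A_{\tau^z},A_{\tau^{z-1}},\dots$ in this order. By flatness, $Q_z,Q_{z-1},\dots,Q_0$ is a nonnegative martingale. Its mean is at most
$$\sum_{e'\in S}p_{e'}+1/\tau_e\le\lambda w_S/D.$$
Doob's maximal inequality proves the claim.

Let $A^+=A_{\tau^+}$, and let $\tilde r$ be a $(1/D)$-noisy copy of $r$. Define
$$y_S=\min\{1,\ D^3\Pr[S\in\mathcal F(\tilde r)\mid A^+]\},\qquad\psi_{e,S}=\mathbb E[T_{1/D}\phi_{e,S}\mid A^+].$$
The bound on $\mathbb Ew(y)$ follows from Lemma 4.2.

Given $A^+$, the coordinates of $\tilde r$ are independent. If $e\in A^+$, then $\tilde r_e$ takes each value in $\{1,\dots,\tau_e\}$ with probability at least $1/(D^2\tau_e)$. Hence $y_S\ge\min\{1,D\psi_{e,S}\}$ for all $S\ni e$. The sum of these minima over $S\ni e$ is at most $\min\{f_e,D\tau_e\}=\tau_e^+$. Since $\psi_{e,S}$ is independent of $r_e$,
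$$\mathbb Eg_{\tau^+}(y)\ge\sum_ep_e\sum_{S\ni e}\mathbb E\min\{1,D\psi_{e,S}\}.$$

If $S$ is not cheap for $e$, then (3) and the claim give
$$\mathbb E\psi_{e,S}^2\le(\mathbb E\phi_{e,S})^2+D^{-2}\,\mathbb E\phi_{e,S}\le(2/D)\,\mathbb E\phi_{e,S}.$$
Using $\min\{1,\xi\}\ge\xi-\xi^2/4$, we obtain $\mathbb E\min\{1,D\psi_{e,S}\}\ge(D/2)\,\mathbb E\phi_{e,S}$. Summing over these pairs proves the lemma. □

### 5.2 The algorithm

Fix the absolute constants
$$K=3c_1,\qquad D=1024K,\qquad K_1=64(8K+2),\qquad M=4D(K_1+1).$$
Let $w_{\min}$ be the smallest weight. Given a budget $W\ge w_{\min}$, delete the sets heavier than $W$. The uniform instance becomes a full instance. Let $J$ be the least integer with $2^{-J}nW<w_{\min}/M$. For $0\le i\le J$, put $\pi_i=2^{i-J}W$ and $\kappa_i=W/\pi_i\ge1$.

Every pair $(e,S)$ with $e\in S$ is initially *live*, and may later become *reserved*. Its price $\pi_{e,S}$ is $\pi_i$ if it was reserved in round $i$, or if it is live and the current round is $i$. The *load* of $S$ is $\sum_{e\in S}p_e\pi_{e,S}$. Let $\Pi$ be the sum of $p_e\pi_{e,S}$ over all reserved pairs.

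> **Algorithm 3**
> For rounds $i=1,\dots,J$, do the following.
> 1. For each $e$, reserve its live pairs one by one, lightest set first, as long as the total weight reserved for $e$ in this step stays at most $M\pi_i$.
> 2. One by one, *open* each unopened set $S$ whose load is at least $w_S/M$, and reserve all its live pairs.
>
> Stop as soon as $\Pi\ge K_1W$. In that case the current round does not count as completed.

This algorithm does not look at $r$. Let $\mathcal R_{e,i}$ be the family of sets reserved for $e$ in round $i$. Put $a_{e,i}=|\mathcal R_{e,i}|$, with $a_{e,0}=0$.

At any moment, let $a_e$ be the number of sets reserved for $e$. Call $e$ a *base element* if $r_e\le a_e$, and let $b$ be the number of base elements. The *base solution* $\mathcal B$ consists of all opened sets and, for each base element $e$, its first $r_e$ reserved sets. It fully covers every base element.

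The *residual instance* keeps only the live pairs. The requirement of $e$ is $r_e-a_e$ if this is positive, and $\infty$ otherwise. This is a full instance with the same $p_e$. Let $N^{\rm res}$ be its optimal coverage with budget $W$. Then
$$N(W)\le b+N^{\rm res}.\tag{5}$$
Moreover, $\mathbb EN^{\rm res}$ does not increase during the run, because pairs are only removed and the $p_e$ are unchanged.

> **Algorithm 4**
> 1. For each $W=2^jw_{\min}$, $j\ge0$, up to the first such value that is at least $w(\mathcal S)$, run Algorithm 3. Its final base solution is a candidate.
> 2. For each completed round $i$ of each run, form another candidate from the state after that round.
>    - Run Algorithm 2 on the residual instance with $\lambda=1/\pi_i$.
>    - Apply Lemma 4.1 to the residual instance, with the cutoffs $\tau^+$ of Lemma 5.1 and $B=96D^3W$, obtaining $\mathcal G$.
>    - Select $4K\kappa_i$ elements that $\mathcal G$ fully covers in the residual instance, or all of them if there are fewer.
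>    - The candidate consists of $\mathcal B$, $\mathcal G$, and all sets reserved for the selected elements.
> 3. The *individual cost* of $e$ is the weight of the $r_e$ lightest sets of $\mathcal S$ containing it. For each $k$, extend each candidate, and also the empty collection, as follows. If it fully covers $k-s$ elements with $s>0$, add the $r_e$ lightest sets of each of the $s$ remaining elements of least individual cost. Output the lightest result as $\mathcal F_k$.

The running time is polynomial, and $\mathcal F_k$ is always feasible. If $opt_k\le W$, then at least $k$ elements have individual cost at most $W$. So step 3 adds weight at most $sW$.

### 5.3 Performance analysis

**Lemma 5.2** *Algorithm 3 has the following properties.*

*(a) The load of $S$ is always below $2w_S/M$. After a completed round, it is below $w_S/M$ if $S$ is unopened. Also, $\Pi\le(K_1+1)W$ throughout.*

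*(b) If $(e,S)$ is live after a completed round $i$, or at the start ($i=0$), then $w_S>M\pi_i/(a_{e,i}+1)$.*

*(c) The unopened sets reserved for $e$ in rounds $1,\dots,i$ weigh at most $2M\pi_i$ in total.*

*(d) At any fixed moment of the run, and for $t\ge1$, we have $w(\mathcal B)=O(tW)$ with probability at least $1-\exp(-t)$.*

*Proof* (a) At price $\pi_0$, every load is below $w_S/M$ by the choice of $J$. A new round at most doubles a load, and an opened set keeps its load. One reservation or opening therefore raises $\Pi$ by at most $2w_S/M\le W$.

(b) For $i=0$, use the choice of $J$. For $i\ge1$, the lightest set left live by step 1 would have pushed the total above $M\pi_i$. At most $a_{e,i}$ sets, none of them heavier, had been reserved in that step.

(c) These sets were reserved in step 1, and $\sum_{i'\le i}M\pi_{i'}\le2M\pi_i$.

(d) The opened sets weigh at most $M\Pi$. For a base element $e$, let $\zeta_e$ be the price of its $r_e$th reserved pair, and put $\zeta_e=0$ for the other elements. By (c), $w(\mathcal B)\le M\Pi+2M\sum_e\zeta_e$. The variables $\zeta_e/W$ are independent and lie in $[0,1]$. Their sum has mean $\Pi/W\le K_1+1$, so (1) applies. □

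The next lemma says that if the base solution is expensive, then every solution of weight $W$ must give up many base elements.

**Lemma 5.3** *Suppose Algorithm 3 stops in round $j$ because $\Pi\ge K_1W$, and that $\mathbb EN^{\rm res}\le2K\kappa_j$ at that moment. Then $N(W)\le b+3t$ with probability at least $1-3\exp(-t)$.*

*Proof* Put $s_e=a_e+1-r_e$ for base elements, and $s_e=\infty$ otherwise. Thus $\Pr[s_e=s]=p_e$ for $1\le s\le a_e$.

Consider any $\mathcal F^*$ with $w(\mathcal F^*)\le W$. Let $u_e$ count the reserved sets of $e$ outside $\mathcal F^*$, and let $x_e$ count the live sets of $e$ inside $\mathcal F^*$. A base element is fully covered exactly when $u_e\le s_e-1+x_e$. Call it *deprived* if $u_e\ge2s_e-1$. A deprived element can be fully covered only if $x_e\ge s_e$. Hence
$$|\mathcal C(\mathcal F^*)|\le b+N^{\rm res}+N'-|\{e:e\text{ is deprived}\}|,\tag{6}$$
where $N'=\max_{w(\mathcal F^*)\le W}|\{e:s_e\le x_e\}|$. Since $\Pr[s_e\le s]\le p_es$, comparison with the residual requirements gives $\mathbb EN'\le\mathbb EN^{\rm res}$.

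We bound the number of deprived elements from below by a dual solution. A *plan* selects some indices $(e,i)$ with $a_{e,i}\ge1$. Each selected index offers $\pi_i/a_{e,i}$ to each of at least $3a_{e,i}/4$ sets of $\mathcal R_{e,i}$. No set $S$ may receive more than $w_S$ in total.

Call $(e,i)$ *tight* if $s_e\le\lceil a_{e,i}/4\rceil$. The value of a plan is the sum of $\pi_i/(2\pi_j)$ over its tight selected indices. Let $Z$ be the largest value of a plan. Each element contributes at most $1$ to a plan, so Lemma 2.2 applies to $Z$.

**Claim 1** Every $\mathcal F^*$ of weight at most $W$ has at least $Z-2\kappa_j$ deprived elements.

Take a best plan. If $(e,i)$ is tight and $e$ is not deprived, then $u_e\le2s_e-2<a_{e,i}/2$. So if $(e,i)$ is also selected, it offers at least $\pi_i/4$ to the sets of $\mathcal F^*$. These sets receive at most $W$ in total. Hence the elements that are not deprived contribute at most $4W/(2\pi_j)=2\kappa_j$ to $Z$, which proves the claim.

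**Claim 2** $\mathbb EZ\ge K_1\kappa_j/32$.

Call $(e,i)$ *good* if $a_{e,i}\ge\max\{1,a_{e,i-1}/4\}$. Every other index has $a_{e,i}\pi_i\le a_{e,i-1}\pi_{i-1}/2$. Therefore
$$\sum_{(e,i)\text{ good}}p_ea_{e,i}\pi_i\ge\Pi/2 .$$
If $(e,i)$ is good and $S\in\mathcal R_{e,i}$, then Lemma 5.2(b) for round $i-1$ gives $\pi_i/a_{e,i}\le10w_S/M$.

Tentatively, let every good tight index make its offer to all of $\mathcal R_{e,i}$. Call a set $S$ *overloaded* if it receives more than $w_S$. An index is tight with probability $p_e\lceil a_{e,i}/4\rceil$, which lies between $p_ea_{e,i}/4$ and $p_ea_{e,i}$.

Condition on a good index $(e,i)$ being tight, and let $S\in\mathcal R_{e,i}$. The set $S$ receives at most $10w_S/M$ from $e$. From the other elements it receives in expectation at most its load, which is below $2w_S/M$. Since $M\ge96$, it is overloaded with probability at most $1/8$. So with probability at least $1/2$, at most a quarter of $\mathcal R_{e,i}$ is overloaded.

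Select the good tight indices for which this happens, and withdraw their offers to overloaded sets. The result is a plan, and so
$$\mathbb EZ\ge\sum_{(e,i)\text{ good}}\frac{p_ea_{e,i}}4\cdot\frac12\cdot\frac{\pi_i}{2\pi_j}\ge\frac\Pi{32\pi_j}\ge\frac{K_1\kappa_j}{32}.$$
This proves the claim.

By (1) and (2), with probability at least $1-3\exp(-t)$, both $N^{\rm res}$ and $N'$ are at most $4K\kappa_j+t$, and $Z\ge(8K+2)\kappa_j-t$. The lemma follows from (6) and Claim 1. □

**Theorem 5.4** *Let the requirements $r_e$ be independent and uniform on $\{1,\dots,f_e\}$. There is an absolute constant $c$ such that the following holds for every fixed $W>0$ and $t\ge1$. With probability at least $1-\exp(-t)$, every $k$ with $opt_k\le W$ satisfies $w(\mathcal F_k)\le ctW$.*

*Proof* At the cost of a factor two, we may assume that $W$ is one of the budgets tried by Algorithm 4. We show that for $1\le t\le n$, with probability at least $1-5\exp(-t)$, some candidate has weight $O(tW)$ and fully covers at least $N(W)-3t$ elements. Step 3 then gives weight $O(tW)$ for every $k\le N(W)$. For $t>n$, the same bound holds surely, by extending the empty collection. Replacing $t$ by $3t$ yields the theorem.

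Let $b_i$ and $N_i$ be the values of $b$ and $N^{\rm res}$ after round $i$, and put $\nu_i=\mathbb EN_i$. Note that $\nu_0\le n\le K\kappa_0$. Which of the following cases occurs does not depend on $r$.

**Case 1** Some completed round $i$ has $\nu_i>K\kappa_i$.

Take the first such round. Then $\nu_{i-1}\le K\kappa_{i-1}=2K\kappa_i$. By (1) and (5), with probability at least $1-\exp(-t)$,
$$N(W)\le b_{i-1}+N_{i-1}\le b_i+4K\kappa_i+t.\tag{7}$$

Consider the residual instance after round $i$, with $\lambda=1/\pi_i$. By Lemma 5.2(a) and $M\ge2D$, it satisfies the hypothesis of Lemma 5.1. By Lemma 5.2(b), $h_e\le2D(a_{e,i}+1)/M$. This forces $h_e=0$ when $a_{e,i}=0$, so in all cases $h_e\le4Da_{e,i}/M$. Consequently
$$\sum_ep_eh_e\le\frac{4D\,\Pi}{M\pi_i}\le\kappa_i .$$

Suppose the estimates of Algorithm 2 are accurate, which fails with probability at most $\exp(-n)\le\exp(-t)$. Lemma 4.2 gives $V\ge\nu_i/c_1-\kappa_i\ge2\kappa_i$. Scale the vector of Lemma 5.1 by $\kappa_i/V$. The resulting $y$ satisfies
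$$\mathbb Ew(y)\le96D^3W,\qquad\mathbb Eg_{\tau^+}(y)\ge D\kappa_i/4=256K\kappa_i .$$

By Lemma 4.1, with probability at least $1-2\exp(-t)$, the collection $\mathcal G$ fully covers at least $4K\kappa_i-2t$ elements of the residual instance. None of these is a base element. Each selected one becomes fully covered in the original instance once its reserved sets are added. By (7), the candidate of round $i$ fully covers at least $N(W)-3t$ elements.

By Lemma 5.2(c), the weight of this candidate is at most
$$w(\mathcal B)+96D^3W+4K\kappa_i\cdot2M\pi_i .$$
By Lemma 5.2(d), this is $O(tW)$ with probability at least $1-\exp(-t)$.

**Case 2** Case 1 fails, and the run stops in some round $j$ with $\Pi\ge K_1W$.

At that moment, $\mathbb EN^{\rm res}\le\nu_{j-1}\le2K\kappa_j$. By Lemmas 5.3 and 5.2(d), the final base solution is the required candidate.

**Case 3** Case 1 fails, and all $J$ rounds are completed.

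Then $\nu_J\le K\kappa_J=K$. By (1) and (5), $N(W)\le b_J+2K+t$ with probability at least $1-\exp(-t)$. The final base solution thus falls short by at most $2K+t$ elements. This differs from the bound $3t$ above only by an absolute constant, so Lemma 5.2(d) and step 3 again give weight $O(tW)$. □

**Corollary 5.5** *Let the requirements be as in Theorem 5.4, let $R$ be the ratio of the largest weight to the smallest, and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, simultaneously for all $k$,*
$$w(\mathcal F_k)\le O\big(\min\{\log\log(4mR),\ \log(2m)\}+\log(1/\varepsilon)\big)\cdot opt_k .$$

*Proof* Round $opt_k$ up to the form $2^jw_{\min}$. There are at most $\log_2(mR)+2$ possible results. The result also lies in $[w_S,2mw_S]$, where $S$ is the heaviest set of an optimal solution, so there are at most $m(\log_2m+2)$ possible results. Apply Theorem 5.4 to each of them and take a union bound. □

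## 6 Conclusion and discussion

In the one-step model, the hardness of MinPSMC comes from the adversarial choice of the thresholds, and not from knowing them. With independent uniform requirements, the optimum for any fixed budget can be matched in coverage with only a constant factor more weight, with probability $0.99$. With independent non-increasing distributions, the budgeted maximization version has a constant ratio in expectation. Our constants are large and have not been optimized.

The constant in Theorem 5.4 refers to a budget fixed before the draw. It gives a constant ratio for a fixed $k$ whenever $opt_k$ is concentrated within a constant factor. When $opt_k$ is spread over many scales, we have proved only the bounds of Corollary 5.5, and it is open whether $\mathbb E[w(\mathcal F_k)/opt_k]=O(1)$ can be achieved for every fixed $k$. It is also open whether similar guarantees hold when influence spreads for more than one step.

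## References

Boucheron S, Lugosi G, Massart P (2000) A sharp concentration inequality with applications. Random Struct Algorithms 16:277–292

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. In: STOC, pp 624–633

Jain K, Vazirani VV (2001) Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48:274–296

Karampourniotis PD, Szymanski BK, Korniss G (2019) Influence maximization for fixed heterogeneous thresholds. Sci Rep 9. arXiv:1803.02961

Kempe D, Kleinberg J, Tardos E (2003) Maximizing the spread of influence through a social network. In: SIGKDD, pp 137–146

Khuller S, Moss A, Naor J (1999) The budgeted maximum coverage problem. Inf Process Lett 70:39–45

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. Discrete Math 41:167–172

Ledoux M, Talagrand M (1991) Probability in Banach spaces. Springer, Berlin

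Manurangsi P (2017) Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: STOC

Mossel E, Roch S (2010) Submodularity of influence in social networks: from local to global. SIAM J Comput 39:2176–2188

O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press

Park J, Pham HT (2024) On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Ann Math 199. arXiv:2204.10309

Ran Y, Shi Y, Tang C, Zhang Z (2020) A primal-dual algorithm for the minimum partial set multi-cover problem. J Comb Optim 39:725–746

Ran Y, Zhang Z, Tang S, Du DZ (2021) Breaking the $r_{\max}$ barrier: enhanced approximation algorithms for partial set multicover problem. INFORMS J Comput 33:774–784

Shi Y, Ran Y, Zhang Z, Willson J, Tong G, Du DZ (2019) Approximation algorithm for the partial set multi-cover problem. J Glob Optim 75. arXiv:1811.08185

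Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J ACM 51:385–463
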